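# Support Stability without Signal: Polynomial Sample Size for $\ell_0$-ERM, Exponential for Iterative Hard Thresholding

Claude

*Autonomous unpublished manuscript*

## Abstract

Stability-based, sparsity-independent generalization bounds for $\ell_0$-constrained empirical risk minimization ($\ell_0$-ERM) and Iterative Hard Thresholding (IHT) require that replacing a training sample leave the selected features unchanged. This property has been derived from a strong signal, or from an assumed margin along the population trajectory of IHT. We ask whether sampling noise alone supplies it.

We obtain three results for selecting $k$ of $p$ features. 1) For well-conditioned convex losses with non-degenerate noise, $\ell_0$-ERM has a stable support once $n\gg k^2\log(p/k)$, with no condition on the signal. Its support also wins by a quantified margin, which protects it against adversarial replacements. 2) This sample size is sharp, as is the dependence on the numbers of resampled observations and changed features. 3) IHT can need exponentially many samples. For every $n\le e^{ck}$ there is a least squares problem, with Gaussian noise and Hessian arbitrarily close to the identity, on which one replacement changes a constant fraction of the IHT support with probability $1-e^{-ck}$.

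## 1 Introduction

Let $\ell(w;\xi)$ be convex and differentiable in $w\in\mathbb R^p$, with finite risk $F(w)=\mathbb E\,\ell(w;\xi)$. Given i.i.d. samples $S=(\xi_1,\dots,\xi_n)$, the $\ell_0$-ERM estimator and its support are
$$
w_S\in\arg\min_{\|w\|_0\le k}F_S(w),\qquad F_S(w):=\frac1n\sum_{i=1}^n\ell(w;\xi_i),\qquad J_S:=\operatorname{supp}(w_S).\tag{1}
$$
The standard approximate solver is IHT [4, 11]:
$$
w_S^{(0)}=0,\qquad w_S^{(t)}=\mathrm H_k\big(w_S^{(t-1)}-\eta\nabla F_S(w_S^{(t-1)})\big),\tag{2}
$$
where $\mathrm H_k$ keeps the $k$ entries of largest magnitude.

Yuan and Li [22] identified the support as the obstacle to a stability analysis of these estimators. They overcame it with conditions that force the support to equal a deterministic set. For (1) they assume large nonzero coefficients. For (2) they assume a gap at every thresholding step of IHT run on $F$. Both conditions exclude tied features, and neither applies to pure noise.

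Stability asks for less than this. A random support may still survive a small change in the data, because noise tends to break ties. This suggests the following question.

> *With no condition on the signal, how many samples make the selected support stable, and is the answer the same for $\ell_0$-ERM and IHT?*

Throughout, $\lambda:=\log(ep/k)$ and $d:=k\lambda$.

| Result | Event | Probability |
|---|---|---|
| Theorem 1(a), $\ell_0$-ERM | the support margin is at most $t\sigma/n$ | $O(tk\sqrt{\lambda/n})$ |
| Theorem 1(b), $\ell_0$-ERM | $r$ random replacements change at least $m$ features | $O(k\sqrt{r\lambda/(mn)})$ |
| Corollary 1, $\ell_0$-ERM | some $r$ replacements change the support | $O((G/\sigma)\,rk\sqrt{\lambda/n})$ |
| Theorem 3, IHT, worst case | one replacement changes at least $ck$ features | $\ge1-e^{-ck}$ for $n\le e^{ck}$ |

*Table 1. Here $\sigma$ is the noise level and $G$ a Lipschitz constant. The upper bounds omit the additive term of Theorem 1. Theorem 2 shows that the first two rows are sharp.*

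**Our results:**

- *Stability of $\ell_0$-ERM.* The smallest selected coefficient is automatically at least a constant times $R/\sqrt k$, where $R$ bounds the distance from $w_S$ to the population optimum (Proposition 1). This replaces the strong-signal assumption and gives the first three rows of Table 1. The results cover misspecified linear and logistic regression with $p\gg n$.
- *Sharpness.* Keeping the whole support takes order $k^2\lambda$ samples in the worst case. Keeping all but a small fixed fraction takes order $k\lambda$.
- *Instability of IHT.* On a nearly isotropic quadratic loss, IHT can write $\Omega(k)$ binary digits of a sample mean into its support. The margin assumption for IHT therefore cannot be traded for a polynomial sample size.

**Paper organization:** Section 2 discusses earlier work. Sections 3 and 4 treat $\ell_0$-ERM and IHT, and Section 5 concludes. Full proofs are in the appendices.

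## 2 Related Work

**Stability of sparse estimation.** Breiman [5] singled out subset selection as unstable, and Xu, Caramanis and Mannor [21] proved a conflict between sparsity and uniform stability. Positive results for the support usually pass through signal or identifiability conditions [10, 19, 22, 23]. Other work changes the estimator, either by returning several candidates [2, 14] or by trading accuracy for stability [7]. We study the unmodified estimators.

**Isolation of random minimizers.** Caponnetto and Rakhlin [6] showed that sampling noise isolates empirical minimizers over a fixed Donsker class, making ERM asymptotically stable under $o(\sqrt n)$ replacements. We use a quantitative form of their principle as a tool (Lemma 5). Chatterjee and Ray [8] study approximate stability in many random optimization problems. Closeness of two sparse vectors does not by itself make their supports equal.

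The closest quantitative result is due to Devroye, Lugosi and Neu [9]. They minimize a *linear* objective over *binary* $k$-sparse vectors and add independent Gaussian random walks to its coefficients. They bound the probability of a near tie by order $k\sqrt{\log(p)/n}$. Our margin is a Euclidean analogue of their "lead pack". In our setting the loss is nonlinear, the noise may be non-Gaussian with dependent coordinates, and vectors with different supports can be arbitrarily close. Proposition 1 addresses the last difficulty.

**Guarantees for IHT.** Optimization guarantees under restricted strong convexity appear in [11]. The support stability results of [22, 23] need $n\gtrsim\varepsilon_k^{-2}$, where $\varepsilon_k$ is the assumed thresholding gap. Exponential worst cases are known for the length of the Lasso path [15]. Our example concerns sensitivity to the data and needs only $k$ iterations.

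## 3 Support Stability for $\ell_0$-ERM

### 3.1 Preliminaries

Let $\bar w$ minimize $F$ over $k$-sparse vectors. It need not be unique or stationary, and it may be zero. Ties in (1) are broken by any measurable rule. Write $\|v\|_{(s)}=\|\mathrm H_s(v)\|$, and let $\|\cdot\|_{\psi_1}$ and $\|\cdot\|_{\psi_2}$ be the sub-exponential and sub-Gaussian norms.

Fix $\sigma,\mu>0$, $K\ge1$, an integer $s\ge4k$ and $\rho\in(0,\infty]$. Put
$$
\mathcal W=\{w:\|w\|_0\le k,\ \|w-\bar w\|\le\rho\}.
$$
A random variable $X$ has *scale* $a$ if $\|X-\mathbb EX\|_{\psi_1}\le\sigma a$ and $\operatorname{Var}X\ge(\sigma a/K)^2$.

**Assumption 1 (Non-degenerate noise).** For $w,w'\in\mathcal W$, the variable $\ell(w;\xi)-\ell(w';\xi)$ has scale $\|w-w'\|$. For $s$-sparse $u$, the variable $\langle\nabla\ell(\bar w;\xi),u\rangle$ has scale $\|u\|$.

**Assumption 2 (Restricted strong convexity and smoothness).** Let $L=K\mu$ and $\mathcal D(w,w')=F_S(w)-F_S(w')-\langle\nabla F_S(w'),w-w'\rangle$. With probability at least $1-\delta_n'$:

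1. $\mathcal D(w,w')\ge\frac\mu2\|w-w'\|^2$ for all $w,w'\in\mathcal W$;
2. $\mathcal D(w,w')\le\frac L2\|w-w'\|^2$ whenever $\|w-w'\|_0\le3s$;
3. $F_S(w)-F_S(\bar w)\ge\frac\sigma K\|w-\bar w\|$ for all $k$-sparse $w\notin\mathcal W$.

The third condition is empty when $\rho=\infty$. A finite radius accommodates losses that are only locally strongly convex.

**Definition 1 (Support margin).** For $1\le m\le k$,
$$
\gamma_m(S)=\inf\left\{\frac{F_S(w)-F_S(w_S)}{\|w-w_S\|}:\ \|w\|_0\le k,\ |J_S\setminus\operatorname{supp}(w)|\ge m\right\}.
$$
Set $\gamma_m(S)=0$ if (1) has no solution or $|J_S|<k$.

For $\ell=\frac12\|w-\xi\|^2$, the margin $\gamma_1$ is at most the gap between the $k$-th and $(k+1)$-th magnitudes of the sample mean. A lower bound on $\gamma_1$ thus gives hard-thresholding stability in the sense of [22, Definition 3].

### 3.2 Main results

Let $S^{[r]}$ be obtained by replacing $r$ uniformly chosen entries of $S$ with fresh draws.

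**Theorem 1.** *There are constants $C_\star,C$, depending only on $K$, with the following property. Suppose $p\ge Ck$ and Assumptions 1 and 2 hold with $s=C_\star k$. Put $\delta_n=\delta_n'+3e^{-d}$, and let $1\le m\le k$.*

*(a) For every $t\ge1$,*
$$
\mathbb P\Big(\gamma_m(S)\le\frac{t\sigma}n\Big)\le Ctk\sqrt{\frac{\lambda}{mn}}+\delta_n .
$$

*(b) For every $1\le r\le n$,*
$$
\mathbb P\big(|J_S\setminus J_{S^{[r]}}|\ge m\big)\le Ck\sqrt{\frac{r\lambda}{mn}}+2\delta_n .
$$

Since $e^{-d}=(k/ep)^k\le1/p$, that term is absorbed whenever $p\ge n$.

The main step is the next proposition. With the absolute constant $C_0\ge1$ of Lemma 1, define
$$
\tau=C_0\sigma\sqrt{d/n},\qquad g=\|\mathbb E\nabla\ell(\bar w;\xi)\|_{(2k)},\qquad R=\frac{4(g+\tau)}\mu,
$$
and let $B=\{w\in\mathcal W:\|w-\bar w\|\le R\}$.

**Proposition 1.** *Under the hypotheses of Theorem 1, let $n\ge Cd$. On an event $\mathcal E$ with $\mathbb P(\mathcal E^c)\le\delta_n+C\sqrt{\lambda/n}$,*
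$$
F_S(w)-F_S(\bar w)\ge\tau\|w-\bar w\|\quad\text{for all $k$-sparse }w\notin B.\tag{3}
$$
*On this event, every solution of (1) lies in $B$ and has $k$ entries of magnitude at least $R/(C\sqrt k)$.*

*Proof sketch for both results.* If a selected coefficient were small, optimality against single swaps would make the whole empirical gradient small. That is impossible at the scale $g$ because of misspecification, and at the scale $\tau$ because of noise on the unselected coordinates. This gives the proposition.

Separately, $r$ fresh samples move a minimizer over $B$ by $O(R\sqrt{rd/n})$ on average, and the same bound holds for its near-optimal competitors. Losing $m$ features requires a move of order $R\sqrt{m/k}$. The radius $R$ cancels in Markov's inequality, which removes all dependence on the signal. See Appendices B.1 and B.2. ∎

The margin also controls replacements chosen after seeing the data.

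**Corollary 1.** *Suppose in addition that every $\ell(\cdot;\xi)$ is $G$-Lipschitz on the $k$-sparse vectors, and let $r\ge1$. With probability at least*
$$
1-C\frac G\sigma\,rk\sqrt{\lambda/n}-\delta_n,
$$
*every $\ell_0$-ERM solution, for every data set that differs from $S$ in at most $r$ entries, has support $J_S$.*

**Remark 1.** This is the input needed by the stability-based release mechanism of Thakurta and Smith [19]. When $\delta_n$ is small, that mechanism outputs the exact best subset with $(\epsilon,\delta)$-differential privacy and constant success probability from $O((G/\sigma)^2k^2\lambda\log^2(1/\delta)/\epsilon^2)$ samples, with no signal condition.

**Remark 2.** The variance lower bound cannot be dropped. Take $k=1$, $\ell=\frac12\|w-\xi\|^2$ and $\xi_j=Z_1\cos(\pi j/p)+Z_2\sin(\pi j/p)$ with $Z\sim N(0,I_2)$. The support records the direction of the mean of $Z$ to resolution $\pi/p$. One replacement rotates that direction by order $n^{-1/2}$, so the support is unstable for $p\gg\sqrt n$.

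### 3.3 Sharpness and comparison to support recovery

**Theorem 2.** *There are absolute constants $c,C>0$ such that the following hold for $p\ge Ck$ and $1\le r\le n$.*

*(a) For $\ell=\frac12\|w-\xi\|^2$, $\xi\sim N(0,I_p)$ and $t>0$,*
$$
\mathbb P(\gamma_1(S)\le t/n)\ge c\min\{1,tk\sqrt{\lambda/n}\},\qquad
\mathbb P(J_S\ne J_{S^{[r]}})\ge c\min\{1,k\sqrt{r\lambda/n}\}.
$$

*(b) For each $1\le m\le k/4$ there is a problem for which*
$$
\mathbb P\big(|J_S\setminus J_{S^{[r]}}|\ge m\big)\ge c\min\{1,k\sqrt{r\lambda/(mn)}\}.
$$

*These problems satisfy both assumptions with an absolute $K$, $\rho=\infty$ and $\delta_n'=0$.*

The proof is in Appendix B.4.

**Remark 3.** When the strong-signal condition of [22, Theorem 3] holds, it gives recovery of a fixed support and a much smaller failure probability. Theorem 1 also applies when there is nothing to recover. In Theorem 2(a) the support is uniformly distributed over all $k$-subsets, yet it is stable for $n\gg k^2\lambda$.

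### 3.4 Examples

Let $\xi=(x,y)$, with $\|\langle x,u\rangle\|_{\psi_2}\le K_0$ for all unit vectors $u$.

**Example I: Linear regression.** Take $\ell=\frac12(y-\langle w,x\rangle)^2$. Assume, for some $\sigma_0>0$ and all unit $u$,
$$
\mathbb E\langle x,u\rangle^2\ge K_0^{-2},\qquad\operatorname{Var}(y\mid x)\ge\sigma_0^2,\qquad\|y-\langle\bar w,x\rangle\|_{\psi_2}\le K_0\sigma_0 .
$$

**Example II: Logistic regression.** Take $y\in\{\pm1\}$ and $\ell=\log(1+e^{-y\langle w,x\rangle})$. With $\pi(x)=\mathbb P(y=1\mid x)$, assume $\mathbb E[\pi(1-\pi)\langle x,u\rangle^2]\ge K_0^{-2}$ for all unit $u$.

Neither example requires a sparse or correctly specified model.

**Corollary 2.** *In both examples the bounds of Theorem 1 hold for $p\ge Ck$, with $\delta_n=4e^{-d}$ and constants depending only on $K_0$. The noise level $\sigma$ is of order $\sigma_0$ in Example I and of order one in Example II.*

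The proof is in Appendix B.5.

## 4 Support Instability of Iterative Hard Thresholding

Consider
$$
\ell(w;\xi)=\tfrac12w^\top\Sigma w-\langle\xi,w\rangle,\qquad\xi\sim N(\xi_0,\sigma_0^2I_p).\tag{4}
$$
Up to a term free of $w$, this is the least squares loss $\frac12\|\Sigma^{1/2}w-\Sigma^{-1/2}\xi\|^2$. If $\Sigma=I$ and $\eta\in(0,1)$, IHT selects $J_S$ at its first step and keeps it, so Theorem 1 applies to IHT. Allowing $\Sigma$ to vary in any neighbourhood of $I$ destroys this guarantee.

**Theorem 3.** *Fix $\eta\in(0,1)$ and $\varepsilon\in(0,\frac12]$. There are $c,k_0>0$, depending only on $\eta$ and $\varepsilon$, with the following property. Let $k\ge k_0$, $p\ge2k$ and $\max\{n,\log p\}\le e^{ck}$. Then some problem (4) with $\|\Sigma-I\|\le\varepsilon$ and $\sigma_0>0$ satisfies*
$$
\mathbb P\Big(\big|\operatorname{supp}(w_S^{(t)})\setminus\operatorname{supp}(w_{S^{[1]}}^{(t)})\big|\ge ck\ \text{ for all }t\ge k\Big)\ge1-e^{-ck}.
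$$

*Proof sketch.* We make IHT act as a successive-approximation analog-to-digital converter. Two coordinates repeatedly compete for the last place in the support. Each outcome is stored in the support and biases the next contest, so the contests reveal successive binary digits of the same noise variable. The required schedule is produced by the geometric transients of large coordinates. One replacement nearly randomizes the late digits. See Appendix C. ∎

**Remark 4.** The step size $2/(3L)$ of [22] is covered, with $L=1+\varepsilon$. Refitting on the selected support does not help. Problem (4) satisfies our assumptions with an absolute $K$, so for $p\ge Ck$ the exact minimizer changes its support with probability only $O(k\sqrt{\lambda/n}+e^{-d})$ on the same data.

**Remark 5.** Random perturbation does not restore the IHT-stability condition of [22, Definition 4]. Here $F_S$ is a Gaussian linear perturbation of $F$. By (8) below, its smallest thresholding gap is, with high probability, exponentially smaller than the perturbation.

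## 5 Conclusions

Under non-degenerate noise and restricted strong convexity and smoothness, order $k^2\log(p/k)$ samples stabilize the support of $\ell_0$-ERM, whatever the signal. IHT can need $e^{\Omega(k)}$ samples under the same assumptions.

The IHT example is a worst case with a large range of coefficient sizes, and it concerns the support rather than the risk. We do not know whether $e^{\Theta(k)}$ is the exact worst-case order. We have not optimized the dependence on $K$, and we do not claim that Corollary 1 is sharp.

## Appendix A: Auxiliary Lemmas

Unless stated otherwise, $c,C>0$ depend only on $K$ and may change from line to line. Lemmas 1 and 2 use Assumption 1. All four lemmas are proved in Appendix D.

**Lemma 1.** *Let $n\ge d$ and $D_S=\sup_{w\in B}|(F_S-F)(w)-(F_S-F)(\bar w)|$. If the absolute constant $C_0$ is large enough, then*
$$
\mathbb ED_S\le\tau R,\qquad\mathbb P(D_S>\tau R)\le e^{-d},\qquad\mathbb P\big(\|\nabla F_S(\bar w)-\mathbb E\nabla F_S(\bar w)\|_{(2k)}>\tau\big)\le e^{-d}.
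$$

**Lemma 2.** *There is $c_1=c_1(K)>0$ such that, if $\log\lfloor p/s\rfloor\ge\lambda/2$ and $n\ge Cd$, then*
$$
\mathbb P\Big(\|\nabla F_S(\bar w)\|_{(s)}\le c_1\sigma\sqrt{s\lambda/n}\Big)\le e^{-c_1s\lambda}+C\sqrt{\lambda/n}.
$$

**Lemma 3.** *There is $\nu=c\sigma$ such that i.i.d. variables $X_1,\dots,X_r$ of scale $a$ satisfy $\mathbb E|x+\sum_iX_i|\ge\nu a\sqrt r$ for every $x\in\mathbb R$.*

**Lemma 4.** *Let $\alpha_1,\dots,\alpha_M\in(0,\alpha]$ be distinct, with $\alpha<1$. Let the real sequence $(y_t)_{t\ge0}$ vanish for $t\ge T$. There are reals $c_j$ such that*
$$
\sup_{t\ge0}\Big|y_t-\sum_jc_j\alpha_j^t\Big|\le2^T\Big(\frac{1+2\alpha}{2+\alpha}\Big)^M\|y\|_2 .
$$

## Appendix B: Proofs of the Results for $\ell_0$-ERM

### B.1 Proof of Proposition 1

Choose an integer $C_\star\ge4$ with $c_1C_\star\ge1$ and $c_1\sqrt{C_\star}\ge64K^2C_0$. Lemma 2 applies when $p\ge Ck$. Put $Q=\|\nabla F_S(\bar w)\|_{(s)}$.

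Let $\mathcal E$ be the event on which Assumption 2 holds, both deviations in Lemma 1 obey their bounds, and $Q\ge64K^2\tau$. It has the stated probability. We work on $\mathcal E$.

For $w\in\mathcal W\setminus B$, strong convexity gives
$$
F_S(w)-F_S(\bar w)\ge\|w-\bar w\|\big(\tfrac\mu2R-g-\tau\big)\ge\tau\|w-\bar w\|.
$$
For $w\notin\mathcal W$, use Assumption 2(3) and $\tau\le\sigma/K$. This proves (3). As $B$ is compact, minimizers exist, and they all lie in $B$.

Let $\hat w$ be a minimizer and let $a\ge0$ be its $k$-th largest magnitude. The gradient $\nabla F_S(\hat w)$ vanishes on $\operatorname{supp}(\hat w)$, and
$$
\|\nabla F_S(\hat w)\|_\infty\le La.\tag{5}
$$
This is the optimality condition of Beck and Eldar [3]. If $a=0$, any coordinate can be added, so the whole gradient vanishes. Otherwise, delete the smallest nonzero entry and set an unselected coordinate $j$ to $-\nabla_jF_S(\hat w)/L$. The objective changes by at most $La^2/2-(\nabla_jF_S(\hat w))^2/(2L)$, and this must be nonnegative.

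Put $\Delta=\hat w-\bar w$. Since $F(\bar w)\le F(\hat w)$, we have $F_S(\bar w)-F_S(\hat w)\le D_S\le\tau R$. Strong convexity at $\hat w$ and (5) give
$$
\tfrac\mu2\|\Delta\|^2\le\tau R+\sqrt k\,La\|\Delta\|,
\qquad\text{so}\qquad
\|\Delta\|\le2K\sqrt k\,a+\frac{\sqrt{8\tau(g+\tau)}}\mu .
$$
On any coordinate subspace of dimension at most $3s$, the function $F_S$ is convex and $L$-smooth, so its restricted gradient is $L$-Lipschitz. Apply this to the supports of $\hat w$ and $\bar w$ together with the $s$ coordinates that define $Q$:
$$
Q\le\sqrt s\,La+L\|\Delta\|\le(\sqrt{C_\star}+2K)\sqrt k\,La+K\sqrt{8\tau(g+\tau)}.
$$
We have $Q\ge g-\tau$ and $Q\ge64K^2\tau$. Hence $g+\tau\le2Q$, and the last term above is at most $Q/2$. Therefore
$$
(\sqrt{C_\star}+2K)\sqrt k\,K\mu a\ge\frac Q2\ge\frac{g+\tau}4=\frac{\mu R}{16}.\qquad∎
$$

### B.2 Proof of Theorem 1

We may assume $n\ge Cd$. Otherwise both bounds exceed one after enlarging their constant. Let $u_S$ minimize $F_S$ over $B$, with $u_S=w_S$ on $\mathcal E$.

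**Lemma 5.** *Let $1\le r\le n$.*

*(a) If $v_S\in B$ is a function of $S$ with $F_S(v_S)-F_S(u_S)\le\frac{\nu\sqrt r}{8n}\|v_S-u_S\|$, then $\mathbb E\|v_S-u_S\|\le12\sqrt r\,\tau R/\nu$.*

*(b) $\mathbb E\|u_S-u_{S^{[r]}}\|\le2\sqrt r\,\tau R/\nu$.*

*Proof.* Subtract $\ell(\bar w;\xi)$ from the loss, so that $D_S=\sup_B|F_S-F|$. Write $u=u_S$, and let $V_n=\mathbb E\min_BF_S$ for a sample of size $n$. Then $\mathbb EF(u)-V_n\le\tau R$. Also $V_{n+r}\ge V_n$, because an empirical risk on $n+r$ points is the average of the empirical risks on its $n$-point subsets.

(a) Write $v=v_S$. Draw a block $Z$ of $r$ further samples and put $\Phi=nF_S+rF_Z$. Then
$$
\mathbb E(\Phi(u)-\Phi(v))_+\le\mathbb E[\Phi(u)-\min_B\Phi]=nV_n+r\mathbb EF(u)-(n+r)V_{n+r}\le r\tau R .
$$
Let $T=r[(F_Z-F)(u)-(F_Z-F)(v)]$. Since $F(u)-F(v)\ge F_S(u)-F_S(v)-2D_S$ and $n+r\le2n$,
$$
\Phi(u)-\Phi(v)\ge T-\tfrac14\nu\sqrt r\|u-v\|-2rD_S .
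$$
Given $S$, the sum $T$ is centered, so Lemma 3 gives $\mathbb E[T_+\mid S]\ge\frac12\nu\sqrt r\|u-v\|$. Combining these bounds yields $\frac14\nu\sqrt r\,\mathbb E\|u-v\|\le3r\tau R$.

(b) Write $u'=u_{S^{[r]}}$. Resample the same $r$ positions once more to obtain $S''$, and put $\Phi=nF_{S''}$. The positions are uniform and independent of $S$, so the replacement identity (cf. [17]) gives
$$
\mathbb E[\Phi(u)-\min_B\Phi]=(n-r)V_n+r\mathbb EF(u)-nV_n\le r\tau R .
$$
The same holds for $u'$, whence $\mathbb E|\Phi(u)-\Phi(u')|\le2r\tau R$. Given $S$, $S^{[r]}$ and the positions, this difference is a constant plus a sum of $r$ i.i.d. variables of scale $\|u-u'\|$. Apply Lemma 3. ∎

*Proof of Theorem 1.* (a) Set $r=\lceil(16t\sigma/\nu)^2\rceil$, so that $\sqrt r\le Ct$ and $2t\sigma/n\le\nu\sqrt r/(8n)$. The claim is trivial unless $t/\sqrt n$ is below a small constant. We may therefore assume $r\le n$ and $2t\sigma/n\le\tau/2$.

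On $\mathcal E\cap\{\gamma_m\le t\sigma/n\}$, choose a $k$-sparse $v_S$ that omits at least $m$ elements of $J_S$ and satisfies
$$
F_S(v_S)-F_S(w_S)<\frac{2t\sigma}n\|v_S-w_S\|.
$$
It can be taken with rational entries, so the choice is measurable. It lies in $B$. Otherwise $\|v_S-\bar w\|\ge\|w_S-\bar w\|$, and (3) would make the left side at least $\frac\tau2\|v_S-w_S\|$. Off this event put $v_S=u_S$.

On the event, Proposition 1 gives $\|v_S-u_S\|\ge R\sqrt m/(C\sqrt k)$. By Lemma 5(a) and Markov's inequality, the event has probability at most
$$
\frac{12\sqrt r\,\tau R}{\nu}\cdot\frac{C\sqrt k}{R\sqrt m}\le Ctk\sqrt{\frac\lambda{mn}}.
$$
Add $\mathbb P(\mathcal E^c)$ and absorb its term $C\sqrt{\lambda/n}$.

(b) If $\mathcal E$ holds for both samples and $m$ features are lost, then $\|u_S-u_{S^{[r]}}\|\ge R\sqrt m/(C\sqrt k)$. Apply Lemma 5(b) in the same way. ∎

### B.3 Proof of Corollary 1

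Any minimizer $w$ for a modified sample satisfies
$$
F_S(w)-F_S(w_S)\le\frac{2rG}n\|w-w_S\|.
$$
If $\gamma_1(S)>2rG/n$, then $|J_S|=k$ and $J_S\subseteq\operatorname{supp}(w)$, so the supports agree. Assumption 1 forces $G\ge\sigma/K$. Apply Theorem 1(a) with $m=1$ and $t=2KrG/\sigma\ge1$. ∎

### B.4 Proof of Theorem 2

Constants here are absolute. In both parts, the standardized means of $S$ and $S^{[r]}$ are distributed as $Z$ and $Z_\vartheta=Z\cos\vartheta+Z'\sin\vartheta$. Here $Z,Z'$ are independent standard Gaussian vectors and $\cos\vartheta=1-r/n$. Thus $\vartheta\ge\sin\vartheta\ge\sqrt{r/n}$.

(a) Let $X_1>\dots>X_p$ be the ordered values of $|Z_j|$. Put $\Psi(x)=-\log\mathbb P(|Z_1|>x)$, which satisfies $\Psi'(x)\ge x$. The variables $\Psi(|Z_j|)$ are standard exponential. By lack of memory, $k(\Psi(X_k)-\Psi(X_{k+1}))$ is standard exponential and independent of $X_{k+1}$.

For small $c$ we have $\mathbb P(|Z_1|>c\sqrt\lambda)\ge\frac12e^{-\lambda/2}\ge8k/p$. Hence $X_{k+1}\ge c\sqrt\lambda$ with probability at least $1/2$. It follows that
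$$
\mathbb P(X_k-X_{k+1}\le x)\ge\tfrac12\big(1-e^{-cxk\sqrt\lambda}\big).\tag{6}
$$
Swapping the two corresponding features shows $\gamma_1\le(X_k-X_{k+1})/\sqrt n$. Taking $x=t/\sqrt n$ proves the first claim.

Now take $x=\sin\vartheta$, and let $j,l$ be the indices of $X_k,X_{k+1}$. Given $Z$, the event $\{|Z_j'|\le1,\ \operatorname{sign}(Z_l)Z_l'>2\}$ has constant probability. Together with the event in (6), it makes coordinate $l$ of $Z_\vartheta$ larger in magnitude than coordinate $j$. The support then changes.

(b) Let $q\ge4$ be a power of two in $(p/2k,p/k]$, so that $\log q\ge\lambda/2$. Split $\{1,\dots,k\}$ into $\lfloor k/4m\rfloor$ blocks, each of length at least $4m$.

For a block $b$ of length $l$, take a maximal linear code $\mathcal C_b\subseteq\mathbb F_q^l$ of minimum distance at least $m$. By maximality, the Hamming balls of radius $m-1$ around its words cover $\mathbb F_q^l$. This gives the Gilbert–Varshamov bound $|\mathcal C_b|\ge q^l/(2^lq^m)\ge q^m$.

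Assign $q$ coordinates of $\mathbb R^p$ to each position, and encode symbols by indicator vectors. Write $w_b$ for the part of $w$ in block $b$. Define
$$
F(w)=\tfrac12\|w-\mathbf 1\|^2-\frac1{240}\sum_b\sum_{v\in\mathcal C_b}\big(1-4\|w_b-v\|^2\big)_+^3 ,
$$
and let $\ell(w;\xi)=F(w)-\langle\xi,w\rangle$ with $\xi\sim N(0,\sigma_0^2I)$. Each bump has Hessian of norm at most $1/2$, and the bumps within a block have disjoint supports. Thus $\frac12I\preceq\nabla^2F\preceq\frac32I$.

The $k$-sparse minimizers of $F$ are exactly the concatenations of codewords, since only they minimize both terms. By strong convexity, the minimum of $F(w)-\langle z,w\rangle$ over a fixed support is $F(v)-\langle z,v\rangle+O(\|z\|^2)$, where $v$ is the minimizer at $z=0$. So for almost every $Z$ and all small enough $\sigma_0$, block $b$ selects the support of
$$
v_b(Z)=\arg\max_{v\in\mathcal C_b}\langle Z_b,v\rangle .
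$$
It suffices to prove the bound for this limiting rule and then fix a small $\sigma_0$.

Translation by a codeword permutes the coordinates, so $v_b(Z)$ is uniform on $\mathcal C_b$. Let $\beta(\vartheta)=\mathbb P(v_b(Z)\ne v_b(Z_\vartheta))$. Gaussian hypercontractivity [16] gives
$$
\mathbb P(Z\in U,\ Z_\vartheta\in U)\le\mathbb P(Z\in U)^{2/(1+\cos\vartheta)}
$$
for measurable $U$ and $0\le\vartheta\le\pi/2$. Summing over the cells of $v_b$,
$$
1-\beta(\vartheta)\le|\mathcal C_b|^{-\tan^2(\vartheta/2)}\le e^{-\vartheta^2m\lambda/8}.
$$
A union bound along successive rotations gives $\beta(j\vartheta)\le j\beta(\vartheta)$, as in [12]. Put $\vartheta_0=1/(2\sqrt{m\lambda})$. If $\vartheta\ge\vartheta_0$, use the last display directly. Otherwise use it at the angle $j\vartheta$ with $j=\lceil\vartheta_0/\vartheta\rceil$. In either case $\beta(\vartheta)\ge c\min\{1,\vartheta\sqrt{m\lambda}\}$.

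There are at least $k/(8m)$ independent blocks, and a change in any one removes at least $m$ features. The claim follows. ∎

### B.5 Proof of Corollary 2

Constants depend only on $K_0$, and we may assume $n\ge Cd$. By Bernstein's inequality and a net argument [20], with probability $1-e^{-cn}$,
$$
\frac1{2K_0^2}\le\frac1n\sum_i\langle x_i,u\rangle^2\le C'K_0^2\quad\text{for all $3s$-sparse unit }u,\tag{7}
$$
where $C'$ is absolute. The bounds in (7) do not involve $s$. We can therefore fix $K$ first, then $C_\star$, and finally the constant in $n\ge Cd$.

*Example I.* Assumption 2(1) and 2(2) follow from (7). With probability $1-e^{-cn}$ we have $F_S(\bar w)\le C\sigma_0^2$, and Cauchy–Schwarz then gives $\|\nabla F_S(\bar w)\|_{(2k)}\le C\sigma_0$. Take $\rho$ to be a large multiple of $\sigma_0$. Then $F_S(w)-F_S(\bar w)\ge\sigma_0\|w-\bar w\|$ for $k$-sparse $w\notin\mathcal W$. Finally,
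$$
\ell(w;\xi)-\ell(w';\xi)=\langle w-w',x\rangle\big(\langle\tfrac{w+w'}2,x\rangle-y\big).
$$
On $\mathcal W$ this product has $\psi_1$ norm at most $C\sigma_0\|w-w'\|$. Its variance given $x$ is at least $\sigma_0^2\langle w-w',x\rangle^2$. The gradient is treated identically, which proves Assumption 1.

*Example II.* The loss is 1-Lipschitz in $\langle w,x\rangle$ and equals $\log(2\cosh(\langle w,x\rangle/2))-y\langle w,x\rangle/2$. Loss differences therefore have conditional variance $\pi(1-\pi)\langle w-w',x\rangle^2$, and likewise for the gradient. This proves Assumption 1.

For unit $u$, let $U=(-y\langle x,u\rangle)_+$. Then $\mathbb EU^2\ge K_0^{-2}$ and $\mathbb EU^4\le C$. The Paley–Zygmund inequality gives $\mathbb P(U\ge c_2)\ge4c_2$ for some $c_2>0$. Halfspaces with $2k$-sparse normals have VC dimension $O(d)$. So with probability $1-e^{-cn}$, every $2k$-sparse unit $u$ has $U\ge c_2$ on at least $2c_2n$ samples.

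Hence $F(w)$ and $F_S(w)$ are at least $2c_2^2\|w\|$ for $k$-sparse $w$. This gives $\|\bar w\|\le C$ and, by (7), $F_S(\bar w)\le C$. Assumption 2(3) follows for a large constant $\rho$.

For $w$ on a segment between two points of $\mathcal W$, (7) shows that $|\langle w,x_i\rangle|>C$ on at most $c_2n$ samples. For each $u$ as above, at least $c_2n$ samples thus have both $|\langle x_i,u\rangle|\ge c_2$ and $|\langle w,x_i\rangle|\le C$. Hence $u^\top\nabla^2F_S(w)u\ge c$, which is Assumption 2(1). Smoothness follows from (7).

In both examples $\delta_n'\le2e^{-cn}\le e^{-d}$. ∎

## Appendix C: Proof of the Result for IHT

Constants in this appendix depend only on $\eta$ and $\varepsilon$. Let $N$ be a large integer, and put
$$
\alpha=1-\eta,\qquad h=1+\frac\alpha2,\qquad\omega=\min\Big\{\frac\alpha2,1-\alpha\Big\},\qquad\theta=16^{-N}.
$$
We first build a converter with time-dependent inputs. We then generate those inputs inside an ordinary IHT run.

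### C.1 A converter with time-dependent inputs

Use $2N+5$ coordinates: a comparison pair $u,u'$, a relay pair $v,v'$, a placeholder $f$, and memory pairs $a_i,a_i'$ for $1\le i\le N$. Consider
$$
x^{(0)}=0,\qquad z^{(t)}=(\alpha I+E)x^{(t-1)}+b^{(t)}+\zeta+e^{(t)},\qquad x^{(t)}=\mathrm H_{N+1}(z^{(t)}).
$$
The matrix $E$ is symmetric. Up to symmetry, its only nonzero entries are
$$
E_{uv}=2^{-N},\qquad E_{va_i}=8^{-N},\qquad E_{ua_i}=-\theta2^{-i}/h .
$$
Round $i\in\{1,\dots,N\}$ consists of the times $4i-3,\dots,4i$. The input $b^{(t)}$ is a main input plus a small offset. The main inputs are zero except as follows.

| Coordinate | Main input |
|---|---|
| $u,u'$ | $1$ at each time $4i-3$ |
| $v,v'$ | $1$ at each time $4i-2$ |
| $f$ | $h$ at each $4i-1$; $(1-\alpha)h$ at each $4i$; $-\alpha h$ at $4i+1$ for $i<N$; $(1-\alpha)h$ for $t>4N$ |
| $a_i$ | $1$ at $4i-1$; $h-\alpha$ at $4i$; $(1-\alpha)h$ for $t>4i$ |
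| $a_i'$ | $h$ at $1$; $(1-\alpha)h$ for $1<t<4i-1$; $1-\alpha h$ at $4i-1$; $h-\alpha$ at $4i$; $(1-\alpha)h$ for $t>4i$ |

The offsets are $\theta(\frac12-2^{-i})$ for $u$ at time $4i-3$, then $-2^{-N}/2$ for $v$ at time $4i-2$, and $-8^{-N}/2$ for $a_i$ at time $4i-1$. For $t>4N$ the input is a constant vector $b^{(\infty)}$.

**Lemma 6.** *Suppose $\|\zeta\|_\infty\le\theta/8$ and $\|e^{(t)}\|_\infty\le\theta8^{-N}$ for all $t$. Suppose that*
$$
X:=\tfrac12+(\zeta_u-\zeta_{u'})/\theta
$$
*is at distance at least $4^{-N}$ from $2^{-N}\mathbb Z$. Then at every time $t\ge1$, the $N+1$ selected entries lie in $[\frac12,2]$. For all $t\ge4N$, the support contains exactly one of $a_i,a_i'$ for each $i$. It contains $a_i$ if and only if the $i$-th binary digit of $X$ is 1.*

*Proof.* Call a run *ideal* if $E$, $\zeta$, $e^{(t)}$ and the offsets are set to zero, with ties broken arbitrarily. Substituting the table gives the following description of $z^{(t)}$ in every ideal run.

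- At times $4i-3$, $4i-2$ and $4i-1$, exactly $N$ entries equal $h$ and two entries equal 1. The tied pairs are $(u,u')$, $(v,v')$ and $(a_i,a_i')$, respectively.
- At times $4i$ and $t>4N$, exactly $N+1$ entries equal $h$. They are $f$ and one member of each memory pair.
- All other entries belong to $\{0,\alpha,h-\alpha,(1-\alpha)h\}\subset[0,1-\omega]$.

In memory pair $i$, coordinate $a_i'$ is selected before time $4i-1$. The winner at that time is selected forever, and has value $h$ from time $4i$ on.

We show by induction that the actual run has the supports of some ideal run. As long as this holds and the entries are bounded by 2, the error in a coordinate is at most $\alpha$ times its previous error plus the new perturbation. Summing the geometric series bounds the error by $O(2^{-N})$ at $u,v$, by $O(8^{-N})$ at each $a_i$, and by $O(\theta)$ elsewhere. For large $N$ all errors are below $\omega/4$. They can therefore only decide the ties, which continues the induction.

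Let $s_i=1$ if $a_i$ wins its tie, and $s_i=0$ otherwise. At the three contests of round $i$,
$$
z_u-z_{u'}=\theta\Big(X-\sum_{l<i}s_l2^{-l}-2^{-i}+O(8^{-N})\Big),\tag{8}
$$
$$
z_v-z_{v'}=2^{-N}\big(x_u^{(4i-3)}-\tfrac12\big)+O(N8^{-N}),\qquad
z_{a_i}-z_{a_i'}=8^{-N}\big(x_v^{(4i-2)}-\tfrac12\big)+O(\theta).
$$
A winner has value $1+O(2^{-N})$ and a loser has value 0. The last two identities show that $a_i$ wins exactly when $u$ does. Since $X\in[\frac14,\frac34]$ is at least $4^{-N}$ from the grid, the error in (8) cannot affect the sign. By induction on $i$, $s_i$ is the $i$-th binary digit of $X$. ∎

### C.2 Proof of Theorem 3

**Generating the inputs.** Take $N=4\lfloor c_3k\rfloor$ for a small constant $c_3\le1/16$, and let $M=k-N-1$. Add $M$ clock coordinates with distinct rates $\alpha_j\in(0,\alpha]$ satisfying $\alpha-\alpha_j\le\eta\varepsilon/2$.

For a converter coordinate $l$, the sequence $y_t=b_l^{(t+1)}-b_l^{(\infty)}$ vanishes for $t\ge4N$ and has norm $O(\sqrt N)$. If $c_3$ is small enough, Lemma 4 gives coefficients $c_{lj}$ with
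$$
\Big|b_l^{(\infty)}+\sum_jc_{lj}\alpha_j^{t-1}-b_l^{(t)}\Big|\le\tfrac12\theta8^{-N}\quad\text{for all }t\ge1.\tag{9}
$$
We have used $k+N+4\le p$ coordinates. Call the remaining ones idle. For a large parameter $\Lambda$, define a symmetric matrix $A$ and a vector $b$ as follows, with all unspecified entries zero.

- On the converter, $A=\alpha I+E$ and $b_l=b_l^{(\infty)}+\sum_jc_{lj}$.
- On clock $j$, $A_{jj}=\alpha_j$ and $b_j=\Lambda(1-\alpha_j)$.
- Between converter coordinate $l$ and clock $j$, $A_{lj}=A_{jl}=-c_{lj}/\Lambda$.
- On the idle coordinates, $A=\alpha I$.

Set $\Sigma=(I-A)/\eta$ and $\xi_0=b/\eta$. For large $N$ and $\Lambda$, we have $\|\Sigma-I\|=\|A-\alpha I\|/\eta\le\varepsilon$. With $\bar\xi$ the sample mean, (2) becomes
$$
w^{(t)}=\mathrm H_k(Aw^{(t-1)}+b+\zeta),\qquad\zeta=\eta(\bar\xi-\xi_0).
$$

Call $S$ *regular* if $\|\zeta\|_\infty\le\theta/8$ and $X$ satisfies the grid condition of Lemma 6. Fix $\Lambda$ large in terms of $\alpha$ and the $c_{lj}$. We claim that, for regular $S$, all clocks are always selected, no idle coordinate is ever selected, and the converter follows Lemma 6.

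Assume this up to time $t-1$. The converter entries are bounded by 2, so the noise and the feedback into each clock total at most 1 per step. At each time $t'\le t$, the value of clock $j$ before thresholding is therefore within $1/(1-\alpha)$ of $\Lambda(1-\alpha_j^{t'})$. In particular it exceeds 2 at time $t$. The input to converter coordinate $l$ is
$$
b_l+\sum_jA_{lj}w_j^{(t-1)}=b_l^{(\infty)}+\sum_jc_{lj}\alpha_j^{t-1}+O\Big(\Lambda^{-1}\sum_j|c_{lj}|\Big).
$$
By (9), this is within $\theta8^{-N}$ of $b_l^{(t)}$. Lemma 6 now places the $N+1$ largest converter entries in $[\frac12,2]$. Idle entries have magnitude at most $\theta/8$. Since $k=M+N+1$, the claim holds at time $t$.

**Effect of one replacement.** Choose $\sigma_0$ so that each $\zeta_j$ has standard deviation $\theta2^{-N/4}$. Choose $c$ so that $e^{ck}\le2^{N/4}$.

A unimodal density $\phi$ satisfies $\sum_{j\in\mathbb Z}\phi(x+jP)\le1/P+\sup\phi$. It therefore gives probability at most
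$$
a\,(1/P+\sup\phi)\tag{10}
$$
to an interval of length $a$ repeated with period $P$. By (10) and the Gaussian tail bound, each of $S$ and $S^{[1]}$ fails to be regular with probability at most
$$
2p\exp(-2^{N/2}/128)+4\cdot2^{-N}.
$$

Let $X'$ be the value of $X$ for $S^{[1]}$. Given $S$ and the replaced position, $X'$ is Gaussian with standard deviation $2^{-N/4}\sqrt{2/n}\ge2^{-N/2}$. Apply (10) with $a=2^{-N}$ and $P=2^{-3N/4}$. Every pattern for the digits $3N/4+1,\dots,N$ of $X'$ then has conditional probability at most $2\cdot2^{-N/4}$, which is twice its uniform probability.

By Hoeffding's inequality, at least $N/16$ of these digits differ from those of $X$, except with probability $2e^{-N/32}$. When both samples are regular, each differing digit removes one selected coordinate at all times $t\ge4N$. Since $4N\le k$, decreasing $c$ and increasing $k_0$ completes the proof. ∎

## Appendix D: Proofs of the Auxiliary Lemmas

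### D.1 Proof of Lemma 1

For $j\ge1$, the set $B$ has a $2^{-j}R$-net of size at most $\binom pk(3\cdot2^j)^k\le e^{3jd}$. Start from $\{\bar w\}$ at level zero, and link each net point to a nearest point of the previous net.

Fix $x\ge0$. By Bernstein's inequality and a union bound, with probability $1-e^{-x}$ the increment of $F_S-F$ along every link of every level $j$ is at most
$$
C\sigma2^{-j}R\left(\sqrt{\frac{j(d+x)}n}+\frac{j(d+x)}n\right),
$$
with $C$ absolute. Summing over $j$ and using continuity gives $D_S\le C\sigma R\big(\sqrt{(d+x)/n}+(d+x)/n\big)$. Integrate in $x$ for the first claim, and take $x=d$ for the second. For the third, apply the same argument to the centered linear process on the $2k$-sparse unit ball. ∎

### D.2 Proof of Lemma 2

We use three published results. Their constants are absolute, and $\epsilon_i$ denotes independent random signs.

- *Sudakov minoration for signs* [18, Chapter 5]. If $t_1,\dots,t_q\in\mathbb R^n$ are $a$-separated in Euclidean norm and $\|t_j\|_\infty\le b$, then $\mathbb E\max_j\sum_i\epsilon_it_{ji}\ge c\min\{a\sqrt{\log q},a^2/b\}$.
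- *Contraction* [13, Theorem 4.12]. If $\varphi$ is 1-Lipschitz and $\varphi(0)=0$, then $\mathbb E\max_j|\sum_i\epsilon_i\varphi(t_{ji})|\le2\,\mathbb E\max_j|\sum_i\epsilon_it_{ji}|$.
- *Adamczak's inequality* [1, Theorem 4]. Let $Y_i$ be independent centered vectors, $\mathcal U$ a finite set, and $V=\max_{u\in\mathcal U}|\sum_i\langle Y_i,u\rangle|$. Put $v=\max_u\sum_i\mathbb E\langle Y_i,u\rangle^2$ and $\beta=\|\max_{i,u}|\langle Y_i,u\rangle|\|_{\psi_1}$. Then $\mathbb P(V\le\frac12\mathbb EV-x)\le e^{-x^2/(4v)}+3e^{-cx/\beta}$ for $x\ge0$.

Take $s$ disjoint blocks $I_1,\dots,I_s$ of $q=\lfloor p/s\rfloor$ coordinates, so that $\lambda/2\le\log q\le\lambda$. Let $\mathcal U$ consist of the vectors with one entry $\pm s^{-1/2}$ in each block and zeros elsewhere. Put $Y_i=\nabla\ell(\bar w;\xi_i)-\nabla\ell(\bar w;\xi_i')$, using an independent copy of $S$. Then
$$
V=\frac1{\sqrt s}\sum_{l=1}^s\max_{j\in I_l}\Big|\sum_iY_{ij}\Big|,\qquad
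\mathbb P\Big(\|\nabla F_S(\bar w)\|_{(s)}\le\frac x{2n}\Big)^2\le\mathbb P(V\le x).\tag{11}
$$

For $j\ne j'$, Assumption 1 gives $\|Y_{1j}-Y_{1j'}\|_{L^2}\ge2\sigma/K$. Let $\varphi$ clip to $[-C\sigma,C\sigma]$, with $C$ so large that $\|Y_{1j}-\varphi(Y_{1j})\|_{L^2}\le\sigma/(2K)$. The clipped variables are $\sigma/K$-separated in $L^2$.

Fix a block. Since $n\ge C\log q$, Hoeffding's inequality and a union bound show that, with probability at least $1/2$, its $q$ vectors $(\varphi(Y_{ij}))_{i\le n}$ are $c\sigma\sqrt n$-separated. The $Y_i$ are symmetric, so we may insert random signs. Minoration and contraction give $\mathbb E\max_{j\in I_l}|\sum_iY_{ij}|\ge c\sigma\sqrt{n\lambda}$. Thus $\mathbb EV\ge4x$ for $x=c\sigma\sqrt{ns\lambda}$ with a smaller $c$.

Moreover $v\le Cn\sigma^2$. The maximal inequality for $\psi_1$ in each block, followed by the triangle inequality, gives $\beta\le C\sigma\sqrt s(\lambda+\log n)$. Therefore
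$$
\mathbb P(V\le x)\le e^{-cs\lambda}+3\exp\Big(-\frac{c\sqrt{n\lambda}}{\lambda+\log n}\Big).
$$
As $1\le\lambda\le n$, we have $\sqrt{n\lambda}/(\lambda+\log n)\ge c(n/\lambda)^{1/4}$. The last term is thus at most $C\lambda/n$. Take square roots in (11). ∎

### D.3 Proof of Lemma 3

Let $T=\sum_i(X_i-X_i')$, with independent copies $X_i'$. Then $\mathbb ET^2\ge2r\sigma^2a^2/K^2$ and $\mathbb ET^4\le Cr^2\sigma^4a^4$. The triangle inequality and Hölder's inequality give
$$
2\,\mathbb E\Big|x+\sum_iX_i\Big|\ge\mathbb E|T|\ge\frac{(\mathbb ET^2)^{3/2}}{(\mathbb ET^4)^{1/2}}\ge c\sigma a\sqrt r.\qquad∎
$$

### D.4 Proof of Lemma 4

This is the classical Blaschke product argument from rational approximation. Let $\varrho$ be the residual of $y$ after orthogonal projection in $\ell^2$ onto the span of the sequences $(\alpha_j^t)_{t\ge0}$. Its generating function vanishes at every $\alpha_j$, so
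$$
\sum_t\varrho_tz^t=\psi(z)\prod_{j=1}^M\frac{z-\alpha_j}{1-\alpha_jz},\qquad\|\psi\|_{H^2}=\|\varrho\|_2 .
$$
On $|z|=1/2$, each factor has modulus at most $\beta=(1+2\alpha)/(2+\alpha)$. Parseval's identity on that circle gives $\sum_t4^{-t}\varrho_t^2\le\beta^{2M}\|\varrho\|_2^2$. Hence
$$
\|\varrho\|_2^2=\sum_{t<T}y_t\varrho_t\le2^T\beta^M\|y\|_2\|\varrho\|_2 .
$$
The claim follows from $\|\varrho\|_\infty\le\|\varrho\|_2$. ∎
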